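# Learning the Gain Rescues the Folk Theorem of Independent Component Analysis for Symmetric Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

The folk theorem of independent component analysis (ICA) says that the tanh algorithm separates any sources of high kurtosis. MacKay (1999) proved it for two identically distributed sources under a shape condition on their density, and asked whether moments could replace that condition. For a fixed non-linearity the folk theorem is known to be false. This paper studies the global maxima of the likelihood, for square noiseless mixtures, when the gain of each tanh is learned.

First, if the gains are learned in $[0,1/20]$, every global maximum of the expected log likelihood separates any number of independent symmetric sources with finite mean and positive, possibly infinite, excess kurtosis. The same holds on the whole range $[0,1]$ if the model's normalizing constant is replaced by an explicit elementary function.

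Second, both results come from a new entropy power inequality for the fitted tanh model, valid for all independent symmetric variables with finite mean.

Third, both estimators are consistent for these sources, and for symmetric sources with no mean. Asymmetric sources are handled by taking differences of samples.

Fourth, the exact likelihood can fail on the range $[0,1]$, so some restriction or correction is necessary.

## 1 Blind separation of heavy-tailed sources

We observe $\mathbf x=\mathbf V\mathbf s$, where $\mathbf V$ is an unknown invertible $n\times n$ matrix and the sources $s_1,\dots,s_n$ are independent and non-constant. A matrix $\mathbf W$ is *separating* if the outputs $\mathbf a=\mathbf W\mathbf x$ are the sources, up to order and scale. The covariant form of the algorithm of Bell and Sejnowski (1995), due to Amari *et al.* (1996) and MacKay (1999), is

$$\Delta\mathbf W=\eta\,(\mathbf I+\mathbf z\mathbf a^{\mathsf T})\mathbf W,\qquad z_i=-\tanh(\beta_i a_i).\tag{1}$$

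It ascends the likelihood of the source model

$$q_\beta(a)=\frac{1}{Z(\beta)\,[\cosh\beta a]^{1/\beta}}.\tag{2}$$

The usual gain is $\beta=1$.

Call a variable *heavy-tailed* if its fourth moment is infinite or its excess kurtosis is positive. The folk theorem asserts that the model (2), though wrong, separates such sources. MacKay (1999) proved this for the global maximum when there are two sources with a common symmetric density $p$ and $\log p(\sqrt t)$ is strictly convex. Related shape conditions are used by Benveniste *et al.* (1980) and Palmer *et al.* (2010).

Kurtosis cannot simply take the place of these conditions. Mathis and Douglas (2002) showed that no fixed non-linearity is universal. Ge and Ma (2010) found spurious maxima although the kurtosis signs of model and sources agree. Forré (2026) gives a source of kurtosis about 451 for which the separating solution of (1) is unstable.

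Guarantees free of shape conditions have come from other objective functions. Cumulant contrasts (Comon 1994) rest on finite fourth moments. Chen and Bickel (2006) and Samworth and Yuan (2012) estimate an entire function for each source.

MacKay also proposed learning $\beta$ from the likelihood, as a separate topic. We show that this one extra number per source is what the folk theorem lacks.

The paper has four parts. Section 2 states the separation theorem. Section 3 proves it through an entropy power inequality. Section 4 treats finite samples and removes the assumption of a finite mean. Section 5 gives counterexamples. All the theorems concern global maxima, as MacKay's does.

## 2 ICA with a learned gain

### 2.1 Two objective functions

Define

$$L(\mathbf W,\boldsymbol\beta)=\log|\det\mathbf W|-\sum_i\left[\frac1{\beta_i}\,\mathbb E\log\cosh(\beta_ia_i)+\log Z(\beta_i)\right].\tag{3}$$

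Up to scale, $q_\beta$ tends to a Gaussian as $\beta\to0$. For $\beta_i=0$ we therefore read the bracket as $\frac12\mathbb Ea_i^2+\frac12\log2\pi$. We consider two versions of (3).

**A. The exact likelihood with cap $b\le1$.** The gains range over $[0,b]$, and $Z(\beta)=\beta^{-1}B(\frac1{2\beta},\frac12)$ is the true normalizing constant, $B$ being the beta function.

**B. The corrected likelihood.** The gains range over $[0,1]$, and $Z$ is replaced by

$$\tilde Z(\beta)=\left[\,2\pi e\,\beta^{-1}(1-\beta)^{(1-\beta)/\beta}\right]^{1/2},\tag{4}$$

with $0^0=1$. The ratio $\tilde Z/Z$ tends to 1 as $\beta\to0$, and is about $1.03$ at $\beta=1/2$. The correction affects only the learning of the gains, and leaves the rule (1) as it is.

**Theorem 1** *Let the sources be symmetric with $\mathbb E|s_k|<\infty$. Let $L$ be objective A with $0<b\le1/20$, or objective B. Then $L$ attains its maximum. At every global maximum, each heavy-tailed source is proportional to one output and is absent from the others. In particular, if all the sources but at most one are heavy-tailed, every maximizing $\mathbf W$ is separating.*

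Comment: the sources may have different distributions, may be discrete, and may have infinite variance. The cap depends neither on their distributions nor on their number. The threshold of zero excess kurtosis cannot be lowered, because two Gaussian sources cannot be separated.

### 2.2 Fitting the gain

Write $\ell(x)=2\log\cosh x$ and $\iota(x)=x\ell'(x)-\ell(x)$. With $t=\tanh^2x$,

$$\ell(x)=\sum_{j\ge1}\frac{t^j}{j},\qquad \iota(x)=\int_0^x2y\,\mathrm{sech}^2y\,dy=\sum_{j\ge1}\frac{t^j}{j(2j-1)}.\tag{5}$$

The function $\ell$ is convex and 2-Lipschitz. Both $\ell(x)/x^2$ and $\iota(x)/x^2$ decrease strictly in $|x|$.

For an integrable variable $X$, not almost surely zero, put $r(X)=\mathbb E\,\ell(X)$ and define the *fitted entropy power*

$$N(X)=\inf_{\lambda>0}\frac{F(r(\lambda X))}{\lambda^2},\qquad F(x)=\min_{\beta>0}\frac{[\beta Z(\beta)]^2e^{x/\beta}}{2\pi e}.\tag{6}$$

The minimum is over the allowed gains, with $\tilde Z$ in place of $Z$ for objective B. Clearly $N(cX)=c^2N(X)$.

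Multiply row $i$ of $\mathbf W$ by $\lambda_i/\beta_i$, and take the supremum of (3) over all $\lambda_i$ and $\beta_i$. The result is

$$L^*(\mathbf W)=\log|\det\mathbf W|-\tfrac12\sum_i\log\left[2\pi e\,N(a_i)\right].\tag{7}$$

The choice $\beta_i=0$ would give $\mathbb Ea_i^2$ in place of $N(a_i)$. By Lemma 2 below this is the limit $\lambda\to0$ in (6), so it is included.

**Lemma 1** *For both objectives, the minimizer $\beta(x)$ in (6) is unique and continuous, $\beta(x)<x$, and $F'/F=1/\beta(x)$. Hence $F(x)/x$ is strictly increasing and $F$ grows at least exponentially. Also $F(x)=x+x^2/2+O(x^3)$ as $x\to0$. For objective B, $F(x)=e^x-1$.*

**Proof:** For B, the weighted arithmetic–geometric mean inequality gives

$$e^x=(1-\beta)\frac1{1-\beta}+\beta\,\frac{e^x-1}{\beta}\ \ge\ (1-\beta)^{-(1-\beta)}\left(\frac{e^x-1}\beta\right)^{\beta},$$

with equality only at $\beta=1-e^{-x}$. This says that $F(x)=e^x-1$, and the other claims follow.

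For A, put $k=1/\beta$. The derivative of $2\log B(\frac k2,\frac12)+kx$ in $k$ is $x-\rho(\beta)$, where, in terms of the digamma function,

$$\rho(\beta)=\Psi\!\left(\tfrac{k+1}2\right)-\Psi\!\left(\tfrac k2\right)=\int_0^\infty e^{-v/\beta}\left(1+\tanh\tfrac v2\right)dv.\tag{8}$$

The function $\rho$ is strictly increasing and exceeds $\beta$. So $\beta(x)=\min\{b,\rho^{-1}(x)\}<x$, and the envelope theorem gives $F'/F=1/\beta(x)$. From $y-y^3/3\le\tanh y\le y$ for $y\ge0$ we get

$$\beta+\tfrac12\beta^2-\tfrac14\beta^4\ \le\ \rho(\beta)\ \le\ \beta+\tfrac12\beta^2.\tag{9}$$

Thus $F'/F=1/x+1/2+O(x)$ as $x\to0$. Finally $F(x)/x\to1$, because $B(\frac k2,\frac12)^2\sim2\pi/k$. ∎

### 2.3 Fitting the scale

It is useful to allow for very rare, very large values. A *profile* is a function

$$f(\lambda)=r(\lambda X)+\lambda w,$$

where $X$ is integrable, $w\ge0$, and $X$ and $w$ are not both zero. Put $N[f]=\inf_{\lambda>0}\lambda^{-2}F(f(\lambda))$.

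**Lemma 2** *For both objectives:*

*(a) $0<N[f]<\infty$. If $w=0$ then $N[f]\le\mathbb EX^2$. The infimum is attained, except possibly when $w=0$ and $N[f]=\mathbb EX^2$.*

*(b) If profiles $f_m$ converge pointwise to a profile $f$, then $N[f_m]\to N[f]$.*

*(c) If $X$ is symmetric, integrable and heavy-tailed, then $N(X)<\mathbb EX^2$.*

**Proof:** The ratio $f(\lambda)/\lambda$ is non-decreasing, and $f(\lambda)/\lambda^2$ is non-increasing. As $\lambda\to0$ the latter tends to $v$, where $v=\mathbb EX^2$ if $w=0$ and $v=\infty$ otherwise. By Lemma 1, the positive continuous function $\lambda^{-2}F(f(\lambda))$ tends to $v$ at zero and to infinity at infinity. This proves (a).

In (b) the convergence is locally uniform, by convexity. Large $\lambda$ are excluded uniformly in $m$, because $f_m(\lambda)\ge\lambda f_m(1)$ for $\lambda\ge1$. For $\lambda\le\epsilon$ we have $\lambda^{-2}F(f_m(\lambda))\ge\epsilon^{-2}f_m(\epsilon)$. As $m\to\infty$ and then $\epsilon\to0$, this bound tends to $v\ge N[f]$. This proves (b).

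In (c) we may assume $v=\mathbb EX^2<\infty$. The function $x^2-\ell(x)$ is non-negative and is asymptotic to $x^4/6$ at zero. By Fatou's lemma,

$$\liminf_{\lambda\to0}\ \lambda^{-4}\left[\lambda^2v-r(\lambda X)\right]\ \ge\ \mathbb EX^4/6\ >\ v^2/2.$$

Lemma 1 gives $F(r(\lambda X))\le r(\lambda X)+\lambda^4v^2/2+O(\lambda^6)$. This is less than $\lambda^2v$ for small $\lambda$. ∎

Call $X$ *flat* if $N(X)=\mathbb EX^2$, that is, if no allowed gain does better than the Gaussian. Part (c) says that a heavy-tailed source is never flat. This is our only use of kurtosis.

## 3 An entropy power inequality

The classical entropy power is obtained by fitting $X$ with the best of all densities. It is superadditive over independent sums (Shannon 1948; Stam 1959). This property survives when the fit is confined to the family (2).

**Theorem 2** *Use objective A with $0<b\le1/20$, or objective B. If $X$ and $Y$ are independent, symmetric, integrable and non-zero, then*

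$$N(X+Y)\ \ge\ N(X)+N(Y),\tag{10}$$

*with equality if and only if both are flat.*

### 3.1 Superadditivity gives separation

Theorem 1 follows by a standard argument for superadditive contrasts (Huber 1985; Pham 2001). Put $\mathbf C=\mathbf W\mathbf V$. Repeated use of (10) gives $N(a_i)\ge\sum_kC_{ik}^2N(s_k)$. By Hadamard's inequality,

$$\prod_iN(a_i)\ \ge\ \prod_i\sum_kC_{ik}^2N(s_k)\ \ge\ (\det\mathbf C)^2\prod_kN(s_k).\tag{11}$$

So $L^*(\mathbf W)\le L^*(\mathbf V^{-1})$. By Lemma 2(a), $L$ attains this value.

Suppose that output $i$ contains a heavy-tailed source $s_k$ together with another source. Take $X=C_{ik}s_k$ and $Y=a_i-X$. By Lemma 2(c), inequality (10) is strict, and so is (11). Thus at a maximum any output containing $s_k$ contains nothing else. Since $\mathbf C$ is invertible, there is exactly one such output. ∎

### 3.2 Proof of the inequality

Let $S=X+Y$. If the infimum defining $N(S)$ is not attained, then

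$$N(S)=\mathbb EX^2+\mathbb EY^2\ge N(X)+N(Y),$$

with equality exactly when both variables are flat. We will show that (10) is strict whenever the infimum is attained. The variables cannot then both be flat, since $N(S)\le\mathbb ES^2$, so the theorem will follow.

Rescale so that the infimum is attained at $\lambda=1$. Write $R=r(S)$, $r=r(X)$ and $r'=r(Y)$. Throughout this section a prime on a number refers to $Y$. We must prove

$$F(R)>N(X)+N(Y).\tag{12}$$

By symmetry, $X+Y$ and $X-Y$ have the same distribution. As in MacKay's proof, we combine the two terms with a product formula for cosh:

$$\begin{aligned}\tfrac12\left[\ell(x+y)+\ell(x-y)\right]&=\log\left(e^{\ell(x)}+e^{\ell(y)}-1\right)\\&=\ell(x)+\ell(y)+\log\left(1-\tanh^2x\,\tanh^2y\right).\end{aligned}\tag{13}$$

Objective B needs only one further step. Objective A needs four.

#### 3.2.1 For the corrected likelihood, convexity is enough

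The function $\log(e^x+e^y-1)$ on $[0,\infty)^2$ is convex in each argument, and strictly so when the other argument is positive. Apply Jensen's inequality to (13), first in $X$ and then in $Y$. This gives $e^R\ge e^r+e^{r'}-1$, an instance of the classical superadditivity of the geometric mean. So

$$F(R)\ge F(r)+F(r')\ge N(X)+N(Y).$$

The first inequality is strict unless $|X|$ is constant. If $|X|=x$ is constant, the second is strict, because $F(r)=\sinh^2x>x^2\ge N(X)$. This proves (12) for objective B.

For objective A the function $F$ falls short of $e^x-1$ at third order, and we must make up the loss by fitting $X$ and $Y$ at different scales.

#### 3.2.2 The best scale for the sum is bounded

From here on we use objective A with $b\le1/20$. Stationarity at $\lambda=1$ gives $\mathbb E[S\ell'(S)]=2\beta(R)$. Since $\ell(x)\le x\ell'(x)$, it follows that $R\le2b\le0.1$.

Define

$$t_j=\mathbb E\tanh^{2j}X,\qquad T=t_1>0,\qquad u=r-T=\sum_{j\ge2}t_j/j,\qquad\sigma=r+r'.$$

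Then $T^2\le t_2\le T$ and $u\ge t_2/2$. By (13) and independence,

$$R=\sigma-\kappa,\qquad\kappa=TT'+\kappa_2,\qquad\kappa_2=\sum_{j\ge2}t_jt_j'/j.\tag{14}$$

Since $t_j\le T\le\min\{1,r\}$, and likewise for $Y$, we have $\kappa\le\min\{r,r',rr'\}$. Hence $r,r'\le R$, so $\sigma\le0.2$. Also $\sigma-\sigma^2/4\le R\le0.1$. Therefore

$$T\le r\le0.1,\qquad T'\le r'\le0.1,\qquad\sigma<0.103.\tag{15}$$

#### 3.2.3 A quadratic can replace $F$

Put

$$\gamma=1-R/40\ \ge\ 0.9975,\qquad U(x)=x+\gamma x^2/2.$$

The ratio $F/U$ is non-decreasing on $(0,R]$. To see this, let $0<x\le R$ and $\beta=\beta(x)$. Then $\beta^2\le bx\le R/20$, so $\gamma\le1-\beta^2/2$. Since $x\ge\rho(\beta)$, (9) gives

$$x-\beta\ \ge\ \gamma\beta^2/2\ \ge\ \gamma x(2\beta-x)/2.$$

This rearranges to $(1+\gamma x)/U(x)\le1/\beta$, which compares the logarithmic derivatives of $U$ and $F$ as required.

For $c\ge1$ we have $r(X/c)\le R$, and therefore

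$$N(X)\le c^2F(r(X/c))\le\frac{F(R)}{U(R)}\,c^2U(r(X/c)).$$

So (12) will follow if we find $c,c'\ge1$ for which

$$\Delta\equiv U(R)-c^2U(r(X/c))-c'^2U(r(Y/c'))>0.\tag{16}$$

#### 3.2.4 The effect of rescaling one summand

Let $c=1+\delta$ with $0\le\delta\le0.1$. Put $p=c\,r(X/c)$ and $J=\mathbb E\,\iota(X)$. By (5), $T+t_2/6\le J\le r$. For $v\ge1$,

$$\frac{d}{dv}\left[v\,\ell(x/v)\right]=-\iota(x/v)\le-\iota(x)/v^2.$$

Integrating from 1 to $c$ gives $0\le p\le r-\epsilon J$, where $\epsilon=\delta/c$. Hence

$$c^2U(r(X/c))=cp+\tfrac12\gamma p^2\le U(r)+\delta(r-J)-\gamma\epsilon J\left(r-\tfrac12\epsilon J\right).$$

Now use the bounds on $J$ and the inequality $\epsilon(1-\epsilon/2)\ge\delta(1-3\delta/2)$. We obtain

$$c^2U(r(X/c))\le U(r)+\delta\left(u-\tfrac16t_2\right)-\gamma\delta\left(1-\tfrac32\delta\right)Tr.\tag{17}$$

#### 3.2.5 Each summand sets the scale of the other

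Choose

$$\delta=\alpha T',\qquad\delta'=\alpha T,\qquad\alpha=0.95.$$

From (14), and $rr'=TT'+T'u+Tu'+uu'$,

$$\begin{aligned}U(R)-U(r)-U(r')&=\gamma rr'-(1+\gamma\sigma)\kappa+\tfrac12\gamma\kappa^2\\&\ge-(1-\gamma)TT'+\gamma T'(u-Tr)+\gamma T(u'-T'r')+Q,\end{aligned}\tag{18}$$

where

$$Q=\gamma uu'-(1+\sigma)\kappa_2+\tfrac12\gamma\kappa^2.$$

Combine (18) with (17) and its counterpart for $Y$. Two error terms arise, and we bound them as follows:

$$(1-\gamma)TT'\le\tfrac1{40}\,\sigma TT',\qquad\tfrac32\alpha^2\,TT'(T'r+Tr')\le\tfrac34\alpha^2\sigma\cdot\sigma TT'.$$

The first bound uses $R\le\sigma$. The second uses $T'r+Tr'\le2rr'\le\sigma^2/2$. Since $\sigma TT'=T'\cdot Tr+T\cdot T'r'$, the result is

$$\Delta\ge T'P+TP'+Q,\qquad P=(\gamma-\alpha)u+\tfrac16\alpha t_2-\mu Tr,\tag{19}$$

where $\mu=1-\alpha+\frac1{40}+\frac34\alpha^2\sigma<0.145$.

*The term $P$.* Using $Tr\le T^2+0.1u$, and then $u\ge t_2/2$,

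$$P\ \ge\ 0.033\,u+0.158\,t_2-0.145\,T^2\ \ge\ 0.174\,(t_2-T^2)+0.029\,T^2.\tag{20}$$

*The term $Q$.* For $0<t<1$,

$$\sum_{j\ge2}\frac{t^j}j\ \ge\ t^3\left(\frac1{2t}+\frac13+\frac t4+\frac{t^2}5\right)\ \ge\ 1.15\,t^3.$$

For $t\le0.6$ the first two terms in the bracket suffice. For $t\ge0.6$, use $\frac1{2t}+\frac t4\ge\frac34$.

It follows that $(1+\sigma)t_j'\le\gamma u'$ for all $j\ge3$. The terms of $(1+\sigma)\kappa_2$ with $j\ge3$ therefore sum to at most $\gamma u'(u-t_2/2)$. Using $u'\ge t_2'/2$ and $\kappa\ge TT'$,

$$Q\ \ge\ -\left(\frac{1+\sigma}2-\frac\gamma4\right)t_2t_2'+\frac\gamma2\,T^2T'^2\ \ge\ -0.303\left(t_2t_2'-T^2T'^2\right).$$

Now

$$t_2t_2'-T^2T'^2=\tfrac12(t_2-T^2)(t_2'+T'^2)+\tfrac12(t_2'-T'^2)(t_2+T^2).$$

By (15), $t_2+T^2\le1.1\,T$, and likewise for $Y$. So

$$Q\ \ge\ -0.167\left[T'(t_2-T^2)+T(t_2'-T'^2)\right].\tag{21}$$

Substituting (20) and (21) into (19) gives

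$$\Delta\ \ge\ 0.029\,TT'(T+T')\ >\ 0.$$

This is (16), and Theorem 2 is proved. ∎

## 4 Finite samples, and sources with no mean

For a Cauchy source the expectation in (3) is infinite, but the sample version of the objective still makes sense. Let a bar denote the average over $M$ independent samples.

**Theorem 3** *Let the sources be symmetric, and let all but at most one be heavy-tailed. No finite moment is assumed. Take objective A with $0<b\le1/20$, or objective B, and replace expectations by sample averages. With probability tending to one as $M\to\infty$, a global maximizer exists. For any choice of global maximizers, the outputs satisfy*

$$\min_{\pi}\ \max_i\ \min_{\nu\in\mathbb R}\ \frac{\overline{|a_i-\nu s_{\pi(i)}|}}{\overline{|a_i|}}\ \longrightarrow\ 0\quad\text{in probability},\tag{22}$$

*where $\pi$ runs over permutations.*

Comment: if the sources are not symmetric, use the differences $\mathbf x^{(1)}-\mathbf x^{(2)},\ \mathbf x^{(3)}-\mathbf x^{(4)},\dots$ as the data. These are mixtures, by the same $\mathbf V$, of independent symmetric sources. Differencing halves the excess kurtosis and preserves an infinite fourth moment. So Theorems 1 and 3 apply to the differenced data without any assumption of symmetry.

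### 4.1 Proof

Let $K$ be the set of sources with infinite mean. Put $\tilde s_k=s_k/(2\overline{|s_k|})$ for $k\in K$, and $\tilde s_k=s_k$ otherwise. Each $\overline{|\tilde s_k|}$ converges almost surely to a positive constant. For $\mathbf c\in\mathbb R^n$ define

$$X_{\mathbf c}=\sum_{k\notin K}c_ks_k,\qquad w_{\mathbf c}=\sum_{k\in K}|c_k|.$$

#### 4.1.1 A source with no mean adds a linear term

We claim that

$$\overline{\ell(\mathbf c\cdot\tilde{\mathbf s})}\ \to\ r(X_{\mathbf c})+w_{\mathbf c}\quad\text{in probability}.\tag{23}$$

Let $k\in K$, so that $\overline{|s_k|}\to\infty$ almost surely. For any $h>0$, the Cauchy–Schwarz inequality gives

$$\overline{|\tilde s_k|^{1/2}}\le\left(h/\overline{|s_k|}\right)^{1/2}+\left(\overline{\mathbf 1\{|s_k|>h\}}\right)^{1/2}.$$

So $\overline{|\tilde s_k|^{1/2}}\to0$ almost surely.

Now let $l\ne k$, and condition on the unordered samples of $s_k$ and of $s_l$. Their pairing is then uniformly random. The conditional mean of $\overline{|\tilde s_k\tilde s_l|^{1/2}}$ is therefore $\overline{|\tilde s_k|^{1/2}}\cdot\overline{|\tilde s_l|^{1/2}}$, which tends to zero. Hence $\overline{|\tilde s_k\tilde s_l|^{1/2}}\to0$ in probability.

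The function $\ell$ is 2-Lipschitz, and $0\le2|y|-\ell(y)\le2\min\{|y|,1\}$. Thus

$$\bigl|\ell(x+y)-\ell(x)-2|y|\bigr|\le4\min\{|x|,|y|\}+2\min\{|y|,1\}\le4|xy|^{1/2}+2|y|^{1/2}.$$

Use this to remove the terms $y=c_k\tilde s_k$, $k\in K$, one at a time. Each contributes $2\overline{|y|}=|c_k|$, with an error tending to zero in probability. The law of large numbers, applied to what remains, proves (23).

#### 4.1.2 The limiting objective separates

For $\mathbf c\neq0$, let $N_*(\mathbf c)=N[f]$, where $f(\lambda)=r(\lambda X_{\mathbf c})+\lambda w_{\mathbf c}$. With $\mathbf e_k$ the coordinate vectors,

$$N_*(\mathbf c)\ge\sum_kc_k^2N_*(\mathbf e_k),\tag{24}$$

and the inequality is strict if $\mathbf c$ has two or more non-zero entries.

When $w_{\mathbf c}=0$, this follows from Theorem 2 and Lemma 2(c). When $w_{\mathbf c}>0$, the infimum is attained at some $\lambda$. Since $F(x)/x$ is strictly increasing,

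$$F(f(\lambda))\ge F(r(\lambda X_{\mathbf c}))+\sum_{k\in K}F(\lambda|c_k|),$$

strictly if two terms on the right are non-zero. Here $F(0)=0$. Dividing by $\lambda^2$ and applying Theorem 2 to $X_{\mathbf c}$ gives (24).

As in (11), the maximizers of

$$\log|\det\mathbf C|-\tfrac12\sum_i\log N_*(\mathbf c_i)\tag{25}$$

over matrices with unit rows $\mathbf c_i$ are exactly the signed permutation matrices.

#### 4.1.3 The sample maximizers converge

Every subsequence of sample sizes has a further subsequence along which (23) holds almost surely for all rational $\mathbf c$. By convexity it then holds locally uniformly in $\mathbf c$. By Lemma 2(b), the sample value of $N(\mathbf c\cdot\tilde{\mathbf s})$ converges to the positive continuous function $N_*(\mathbf c)$, uniformly on the unit sphere.

Formula (7) does not require symmetry, so it applies to the sample. It is also unchanged by scaling rows. Write $\mathbf a=\mathbf C\tilde{\mathbf s}$, with the rows of $\mathbf C$ scaled to unit length. By compactness, maximizers exist for large $M$, and their limit points maximize (25). So they approach the signed permutation matrices. This gives (22) almost surely along the subsequence, and hence in probability along the full sequence. ∎

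## 5 Where separation fails

**Theorem 4** *In each of the following cases there are two identically distributed, bounded, symmetric sources, of arbitrarily large kurtosis, for which no separating matrix maximizes the exact expected log likelihood:*

*(a) both gains are fixed at any one value $\beta>0$;*

*(b) the gains are learned in $[0,1]$.*

Part (a) is the known failure described in section 1, and a proof is included for completeness. Part (b) shows that on the range $[0,1]$ the correction (4) cannot simply be dropped.

In both cases, rotation through $\pi/4$ gives two outputs distributed as $(s_1+s_2)/\sqrt2$. By (7), it suffices to show that $N(s_1+s_2)<2N(s_1)$.

### 5.1 A fixed gain

Here (6) and (7) hold with $F(x)$ proportional to $e^{x/\beta}$. Let $|s_k|=H$ with probability $H^{-3}$, and $|s_k|=1$ otherwise. The kurtosis tends to infinity with $H$.

As $H\to\infty$, locally uniformly in $\lambda$,

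$$r(\lambda s_1)\to\ell(\lambda),\qquad r\!\left(\lambda(s_1+s_2)/\sqrt2\right)\to\tfrac12\ell(\sqrt2\lambda)<\ell(\lambda).$$

The functions minimized in (6) tend to infinity as $\lambda\to0$ and as $\lambda\to\infty$, uniformly for large $H$. So their minima converge, and the strict inequality holds for large $H$. ∎

### 5.2 Too wide a range of gains

Take objective A with $b=1$. From (8), $\rho(1/4)=5/3-2\log2$. Define $\xi>0$ and $w$ by

$$\iota(\xi)=\tfrac12-\rho(\tfrac14),\qquad w=\rho(\tfrac14)-\ell(\xi).$$

Numerically, $0.4970<\xi<0.4972$ and $0.042<w<0.043$.

Let $|s_k|=H$ with probability $w/(2H)$, and $|s_k|=\xi$ otherwise. Again the kurtosis tends to infinity with $H$. The profiles of $s_1$ and of $s_1+s_2$ converge to

$$f(\lambda)=\ell(\lambda\xi)+\lambda w,\qquad f_2(\lambda)=\log\cosh(2\lambda\xi)+2\lambda w.$$

By Lemma 2(b), it is enough to prove $N[f_2]<2N[f]$.

#### 5.2.1 An upper bound for the sum

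Take $\lambda=1.9$ and $\beta=1$, for which $Z=\pi$. Since $f_2(1.9)<1.3825$,

$$N[f_2]\le\frac{\pi}{2e}\,\frac{e^{1.3825}}{1.9^2}<0.638.\tag{26}$$

#### 5.2.2 The exact value for one source

In this subsection primes denote derivatives. Put $y=\lambda\xi$. The derivative of $\lambda^{-2}F(f(\lambda))$ has the sign of

$$D(\lambda)=\lambda f'(\lambda)-2\beta(f(\lambda))=f(\lambda)+\iota(y)-2\beta(f(\lambda)).$$

By construction $D(1)=0$. We show that both one-sided derivatives of $D$ are positive at every zero. Then $\lambda=1$ is the only zero and is the global minimizer.

At a zero, with $\beta=\beta(f(\lambda))$,

$$\tfrac12\lambda D'=y^2\,\mathrm{sech}^2y-\beta\,(2\beta'-1).\tag{27}$$

The one-sided derivative $\beta'$ is either 0 or $1/\rho'(\beta)$. In the first case (27) is positive. In the second case $f(\lambda)=\rho(\beta)$, so $\iota(y)=2\beta-\rho(\beta)$.

By (8),

$$\rho'(\beta)=\int_0^\infty ve^{-v}\left(1+\tanh\tfrac{\beta v}2\right)dv.$$

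This function is concave and less than 2, with $\rho'(0)=1$ and $\rho'(1)=\pi^2/6$. Hence $\rho'(\beta)\ge1+0.64\beta$ on $[0,1]$. Also $2\beta-\rho(\beta)$ is increasing, so with (9),

$$\iota_0\equiv\beta-\tfrac12\beta^2\ \le\ \iota(y)\ \le\ 2-\rho(1)=2-2\log2<\tfrac23.$$

Let $t=\tanh^2y$. For $0\le x\le y$ we have $\tanh^2x\ge tx^2/y^2$. The integral in (5) then gives $\iota(y)\le y^2(1-t/2)$. Since $t\le\iota(y)$,

$$y^2\,\mathrm{sech}^2y\ \ge\ \iota(y)\,\frac{1-t}{1-t/2}\ \ge\ g(\iota(y)),\qquad g(x)=\frac{x(1-x)}{1-x/2}.$$

The function $g$ is concave on $[0,1]$, with $g(\frac12)=g(\frac23)$, and $\iota_0\le\frac12$. So

$$g(\iota(y))\ge g(\iota_0)\ge\beta(1-\beta/2)^2.$$

Therefore (27) is at least

$$\beta\left[(1-\beta/2)^2-\frac{1-0.64\beta}{1+0.64\beta}\right]=\frac{\beta^2\,(0.28-0.39\beta+0.16\beta^2)}{1+0.64\beta}>0.$$

The minimum is thus at $\lambda=1$, where $\beta=1/4$ and $\beta Z(\beta)=4/3$. This gives

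$$N[f]=\frac{e^{17/3}}{288\pi}>0.3194.$$

Comparison with (26) completes the proof. ∎

## 6 Comments

1. For objective B, the fitted gain has a closed form. At a maximum with $\beta_i>0$, Lemma 1 gives
$$1-\beta_i=\exp\mathbb E\log(1-z_i^2).\tag{28}$$
This condition involves only one average of the unit's own output, so it is as local as the rule (1).

2. Equation (28) also shows why the instability found for a fixed gain disappears. By Jensen's inequality, $\mathbb E(1-z_i^2)\ge1-\beta_i$. For a heavy-tailed output of finite variance, $\beta_i^2\,\mathbb Ea_i^2>N(\beta_ia_i)=\beta_i/(1-\beta_i)$. Hence
$$\beta_i\,\mathbb E(1-z_i^2)\,\mathbb Ea_i^2>1.$$
When this holds for every output, it is the standard sufficient condition for local stability of the averaged rule (1) with the gains held fixed (Amari *et al.* 1997).

3. Two questions are left open. We have not shown that the objectives are free of non-separating local maxima, so convergence from an arbitrary starting point is not claimed. The cap $1/20$ has also not been optimized. In particular, we do not know whether the exact likelihood satisfies (10) with $b=1/2$, the gain of Bell and Sejnowski's logistic model.
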